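# LINEAR-TIME COMPLETE POSITIVITY DETECTION AND MINIMAL DECOMPOSITION FOR MATRICES OF BOUNDED TREEWIDTH WITH FEW TRIANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson and Dür showed that if each component of the graph of a matrix has at most one cycle, then complete positivity can be tested, and a minimal rank-one decomposition found, in linear time. We allow any number of cycles. For a matrix of order $n$ whose graph has bounded treewidth and $t$ triangles, both tasks take $O(n)+2^{O(t)}$ operations on real numbers, where writing down the decomposition may require one polynomial root per component. This is linear even when $t$ is a small multiple of $\log n$. The number of triangles cannot be left unrestricted: computing the cp-rank is $\mathcal{NP}$-hard on cactus graphs, and under the exponential time hypothesis the exponent $O(t)$ is optimal in the bit model. Detection alone extends further. It takes linear time, with roots of bounded degree allowed, if the treewidth and the number of triangles in each block are bounded. It takes polynomial time in the bit model whenever no two triangles share an edge.

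**Key words.** completely positive, cp-rank, sparse matrix, treewidth, linear time

**AMS subject classifications.** 15A23, 15B48, 65F50, 68Q25

## 1. Introduction.

Many hard quadratic and combinatorial problems are linear problems over the completely positive cone [8]. This makes it useful to know when membership of the cone can be decided, and certified, quickly.

A symmetric matrix $X$ is *completely positive* if $X=\sum_{b\in\mathcal B}bb^{\mathsf T}$ for a finite family $\mathcal B$ of nonnegative vectors, called a *(rank-one) decomposition* of $X$. The least size of a decomposition is $\operatorname{cp-rank}(X)$, and a decomposition of this size is *minimal*. The cp-rank is $\infty$ if there is no decomposition.

Testing complete positivity is $\mathcal{NP}$-hard [11]. Dickinson and Dür [10, section 7] gave a linear-time method which performs the test and finds a minimal decomposition, provided that every component of the graph of $X$ has at most one cycle.

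We show that, at bounded treewidth, only the triangles need to be limited. Our main result, Theorem 5.3, solves both problems in $O(n)+2^{O(t)}$ operations, where $t$ counts the triangles that survive a simple pruning. The matrices fully processed in [10] have treewidth at most two and $t=0$. Sections 6 and 7 give tests for complete positivity in two classes where $t$ is unbounded. Section 8 shows that minimal decompositions are $\mathcal{NP}$-hard to find in both of these classes.

**Related work.** Berman and Hershkowitz [3] treated acyclic matrices. Kogan and Berman [16] proved that nonnegativity and positive semidefiniteness suffice for complete positivity precisely on graphs with no odd cycle of length five or more. Shaked-Monderer studied the graphs that force the cp-rank to equal the rank [19], and Barioli [1] reduced certain patterns of attached cliques to smaller matrices.

Apart from [10], the closest work is that of Drew, Johnson, and Loewy [12], who determined complete positivity and the cp-rank for triangle-free graphs. The triangle-free case of our main theorem follows readily from their work, and we use their scaling argument. For these graphs the number of decompositions was studied in [20].

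Berman and Rothblum [5] compute the cp-rank of a general matrix by quantifier elimination, in exponential time. After the chain reduction of [10, section 6], this handles components with a bounded number of cycles. Such components have bounded treewidth and boundedly many triangles, so they too are covered here. We also use real algebraic geometry, but first reduce to $O(t)$ unknowns, however many cycles there are. For other sparse matrices there are semidefinite lower bounds on the cp-rank [17] and, in the pentadiagonal case, sufficient conditions for complete positivity [9].

**Notation.** We write $\mathcal S^n$ for the symmetric matrices of order $n$ and $\mathcal N^n$ for the nonnegative ones among them. The graph $G(X)=(V,E)$ has an edge $ij$ when $i\ne j$ and $X_{ij}\neq0$. A single vertex counts as a tree. A *block* is a maximal connected subgraph with no cut vertex of its own, and a *cactus* is a connected graph whose blocks are edges or cycles. The matrix $M(X)$ is obtained from $X$ by negating its off-diagonal entries. Matrices and vectors are padded with zeros where necessary.

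As in [10], inputs and outputs are lists of nonzero entries. An *operation* is an arithmetic operation, a comparison, or a square root of real numbers. Where we say so explicitly, we also take a specified real root of a univariate polynomial, and count this as one operation. Statements about *bit complexity* concern Turing machines and rational inputs of length $L$.

## 2. Basic facts.

The support of each vector in a decomposition of $X$ is a clique of $G(X)$. In particular, the cp-rank is additive over components. We will also need the following known results.

**THEOREM 2.1** (see [3, 12]). *Let $Z$ be symmetric with nonnegative off-diagonal entries, and let $G(Z)$ be connected and triangle-free with $m$ edges. Then $Z$ is completely positive if and only if $M(Z)$ is positive semidefinite. In that case its cp-rank is $m+1$ if $G(Z)$ is a tree and $M(Z)$ is nonsingular, and $m$ otherwise.*

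**THEOREM 2.2** (see [18] and [6, Theorem 3.2]). *A nonnegative positive semidefinite matrix of order at most three is completely positive, with cp-rank equal to its rank.*

**THEOREM 2.3** (see [10, section 7]). *If every component of $G(X)$ has at most one cycle, then $O(n)$ operations suffice to test $X\in\mathcal S^n$ for complete positivity and to find a minimal decomposition when there is one.*

**LEMMA 2.4** (see [4, Chapter 6]). *Let $M$ be symmetric and irreducible, with nonpositive off-diagonal entries.*

(a) *The least eigenvalue of $M$ has a strictly positive eigenvector.*

(b) *If $M$ is positive semidefinite, its proper principal submatrices are positive definite.*

(c) *If $M$ is positive definite, all entries of $M^{-1}$ are positive.*

(d) *If $Mz\ge0$ for a strictly positive $z$, then $M$ is positive semidefinite.*

**THEOREM 2.5** (see [2, Chapters 12 and 13]). *Whether a polynomial of bounded degree in $N$ variables has a real zero can be decided with $2^{O(N)}$ arithmetic operations and comparisons. If it has one, then within the same bound one obtains univariate polynomials $f,g_0,\dots,g_N$ of degree $2^{O(N)}$, and specifies a real root $\xi$ of $f$, such that $(g_i(\xi)/g_0(\xi))_{i=1}^N$ is a zero. For rational input the bit complexity is $2^{O(N)}L^{O(1)}$.*

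## 3. Removable indices.

Indices of degree at most one were eliminated in [10]. In this section we eliminate some indices of degree two as well.

Call a triangle *isolated* if it shares no edge with another triangle. Call a vertex *removable* if it has degree at most one, or has degree two and lies on an isolated triangle. Deleting removable vertices for as long as possible leaves the *core* of the graph. A removable vertex stays removable when others are deleted, so the core does not depend on the order of deletion.

**LEMMA 3.1.** *Let $p$ be a removable index of $X\in\mathcal N^n$ with $X_{pp}>0$, and put $b=Xe_p/\sqrt{X_{pp}}$. Form $X'$ from $X-bb^{\mathsf T}$ by deleting index $p$ and replacing the off-diagonal entries by their absolute values. Then*
$$\operatorname{cp-rank}(X)=\operatorname{cp-rank}(X')+1 .$$

*Proof.* Degree zero is trivial and degree one is [10, Theorem 3.2]. In both cases, adding $b$ to a minimal decomposition of $X'$ gives one of $X$.

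Now let $p$ have degree two and lie on the isolated triangle $T=\{p,u,v\}$. Every clique that contains $p$, or both $u$ and $v$, lies in $T$.

Given a decomposition of $X$, let $P$ be the sum of the terms with such a support. There are at least $\operatorname{rank}P$ of these terms. The matrix $P$ agrees with $X$ in row $p$ and in position $uv$. So $P-bb^{\mathsf T}$ is positive semidefinite, is supported on $\{u,v\}$, and has rank $\operatorname{rank}P-1$. Replacing its off-diagonal entry by its absolute value gives a matrix $Q$ of cp-rank $\operatorname{rank}P-1$, by Theorem 2.2. As $X'=(X-P)+Q$, we have decomposed $X'$ with at least one vector fewer.

Conversely, given a decomposition of $X'$, let $Q$ be the sum of the terms with support $\{u,v\}$. No triangle of $G(X')$ contains both $u$ and $v$, so $Q_{uv}=|X_{uv}-b_ub_v|$. Let $\widetilde Q$ be $Q$ with this entry changed to $X_{uv}-b_ub_v$. Then $P=bb^{\mathsf T}+\widetilde Q$ is positive semidefinite, nonnegative, and supported on $T$. By Theorem 2.2 its cp-rank is at most $1+\operatorname{rank}Q$. As $X=(X'-Q)+P$, we have decomposed $X$ with at most one vector more. ∎

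**LEMMA 3.2.** *Let $X\in\mathcal N^n$, with the isolated triangles of $G(X)$ known. In $O(n+|E|)$ operations we can either find that $X$ is not completely positive, or find a nonnegative matrix $X^\circ$ and an integer $r$ such that $G(X^\circ)$ is a subgraph of the core and*
$$\operatorname{cp-rank}(X)=\operatorname{cp-rank}(X^\circ)+r.$$
*A minimal decomposition of $X^\circ$ can be converted into one of $X$ in linear time. Up to sign, the entries of $X^\circ$ and of all intermediate matrices are quotients of minors of $X$.*

*Proof.* A deletion destroys no triangle other than an isolated one, so only the neighbors of the deleted vertex can become removable. A queue therefore gives a deletion order in linear time.

Apply Lemma 3.1 in this order. Reject if a diagonal entry becomes negative, or if a zero pivot has a nonzero row. A pivot with a zero row is simply dropped. The only off-diagonal entry that a step can change is $X_{uv}$, and afterwards $uv$ lies on no triangle. Hence the order remains valid even if this entry vanishes. Later steps use this entry only through its square, so each matrix agrees up to signs with a Schur complement of $X$.

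To convert a decomposition, go through the steps backwards as in the proof of Lemma 3.1, decomposing each $P$ by Theorem 2.3. Keep, for each edge, a list of the vectors with that support. Each step creates at most three vectors, and each vector is discarded at most once. ∎

## 4. Edges outside triangles.

We now express the cp-rank through systems whose size depends only on the number of triangles. Throughout this section $X\in\mathcal S^n$ has nonnegative off-diagonal entries, and $G(X)$ is connected with $t$ triangles.

Let $F$ be the set of edges lying on triangles, and put $H=(V,E\setminus F)$. Choose a nonempty set $W$ with $|W|\le 3t+1$ containing the vertices of all triangles, and put $U=V\setminus W$. As $G(X)$ is connected, every component of $H$ meets $W$. Hence every component of $H[U]$ has a neighbor in $W$. Let $X_H$ be $X$ with its entries on $F$ set to zero, and put $M=M(X_H)$.

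An *$F$-clique* is a clique of $(V,F)$ with at least two vertices. In a decomposition of $X$, every support is an $F$-clique, an edge of $H$, or a single vertex. Let $y$ be the diagonal of the sum of the terms of the first kind. Then $y$ vanishes on $U$, and the other terms decompose
$$Z=X_H-\operatorname{Diag}(y).\tag{4.1}$$
Note that $G(Z)=H$ is triangle-free and $M(Z)=M-\operatorname{Diag}(y)$.

**LEMMA 4.1.** *If $X$ is completely positive, then $M_{UU}$ is positive definite.*

*Proof.* By Theorem 2.1, $M(Z)$ is a direct sum of irreducible positive semidefinite matrices, one for each component of $H$. The matrix $M_{UU}=M(Z)_{UU}$ is a direct sum of proper principal submatrices of these. Apply Lemma 2.4(b). ∎

Next we limit the supports that have to be tried. A *position* is a vertex or an edge of a triangle. A *pattern* consists of a set $\Pi$ of positions and, for each $\pi\in\Pi$, an $F$-clique $K_\pi$ containing $\pi$.

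**LEMMA 4.2.** *There are at most $2^{18t}$ patterns, and each satisfies $\sum_{\pi\in\Pi}|K_\pi|\le18t$. In a minimal decomposition of $X$, the vectors whose supports are $F$-cliques can be labeled by distinct positions so that their supports form a pattern.*

*Proof.* Let $N(\pi)$ be the union of the $F$-cliques containing $\pi$. For a vertex, $|N(\pi)|$ is one more than its degree in $(V,F)$. For an edge, it is two more than the number of triangles on that edge. Since $|F|\le3t$,
$$\sum_\pi|N(\pi)|\le(3t+2|F|)+(2|F|+3t)\le18t .$$
A pattern is determined by one subset of each $N(\pi)$, empty when $\pi\notin\Pi$. This gives both bounds.

The matrices $bb^{\mathsf T}$ of a minimal decomposition are linearly independent, since subtracting a suitable multiple of a dependence would remove a term. Those whose supports are $F$-cliques vanish outside the positions. So the array of their entries, with a row for each vector and a column for each position, has full row rank. A nonzero term in the expansion of a nonzero maximal minor assigns to each vector a different position contained in its support. ∎

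Suppose that $M_{UU}$ is positive definite, and put
$$S=M_{WW}-M_{WU}M_{UU}^{-1}M_{UW},$$
with $S=M$ if $U$ is empty. Let $\mathcal T$ be the set of components of $H$ which are trees.

For a pattern and a subset $\mathcal J\subseteq\mathcal T$, consider the following system. Its unknowns are a strictly positive $x\in\mathbb R^W$ and, for $\pi\in\Pi$, nonnegative vectors $b_\pi$ that vanish outside $K_\pi$. We abbreviate $y_i=\sum_\pi(b_\pi)_i^2$.
$$
\begin{aligned}
\textstyle\sum_\pi(b_\pi)_i(b_\pi)_j&=X_{ij}&&\text{for } ij\in F,\\
(Sx)_i&\ge y_ix_i&&\text{for } i\in W,\\
(Sx)_i&= y_ix_i&&\text{for } i\in W\text{ in a tree of }\mathcal T\setminus\mathcal J .
\end{aligned}\tag{4.2}
$$

**THEOREM 4.3.** *If $M_{UU}$ is positive definite, then, with $\min\emptyset=\infty$,*
$$\operatorname{cp-rank}(X)=|E\setminus F|+\min\{\,|\Pi|+|\mathcal J| : (4.2)\text{ is solvable}\,\}.$$
*From a solution attaining the minimum, a minimal decomposition is obtained by solving one linear system with matrix $M_{UU}$ and performing $O(n+|E|+t)$ further operations.*

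*Proof.* To prove "$\ge$," take a minimal decomposition of $X$. Lemma 4.2 gives a pattern and vectors $b_\pi$ satisfying the first line of (4.2). Define $Z$ by (4.1), and let $\mathcal J$ consist of the trees on which $M(Z)$ is nonsingular. By Theorem 2.1, the decomposition has at least $|\Pi|+|E\setminus F|+|\mathcal J|$ vectors.

Applying Lemma 2.4(a) to each component, we find a strictly positive $z$ such that $\rho=M(Z)z$ is nonnegative and vanishes on the trees outside $\mathcal J$. Put $x=z_W$. Eliminating $z_U$ gives
$$(S-\operatorname{Diag}(y_W))x=\rho_W-M_{WU}M_{UU}^{-1}\rho_U .$$
The right-hand side is nonnegative because $M_{WU}\le0$ and $M_{UU}^{-1}\ge0$. It vanishes on the trees outside $\mathcal J$ because $M$ has no nonzero entries between different components of $H$. So (4.2) is solvable.

To prove "$\le$," take a solution of (4.2). Then $Z=X-\sum_\pi b_\pi b_\pi^{\mathsf T}$ has the form (4.1). Define
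$$z_W=x,\qquad z_U=-M_{UU}^{-1}M_{UW}x .$$
Every component of $H[U]$ has a neighbor in $W$, so $z$ is strictly positive by Lemma 2.4(c). The vector $M(Z)z$ is zero on $U$ and equals $(S-\operatorname{Diag}(y_W))x$ on $W$. By Lemma 2.4(d), $M(Z)$ is positive semidefinite, and it is singular on every tree outside $\mathcal J$. Theorem 2.1 now gives $\operatorname{cp-rank}(Z)\le|E\setminus F|+|\mathcal J|$.

It remains to decompose $Z$ minimally in linear time. The trees are handled by Theorem 2.3. In any other component $C$ of $H$, choose a connected spanning subgraph with exactly one cycle. Following the scaling argument of [12], for each edge $ij$ of $C$ outside this subgraph output
$$c=\sqrt{X_{ij}z_j/z_i}\;e_i+\sqrt{X_{ij}z_i/z_j}\;e_j$$
and subtract $cc^{\mathsf T}$ from $Z$. This deletes the edge $ij$. It leaves $M(Z)z$ unchanged, because $M(cc^{\mathsf T})z=0$.

What remains on $C$ is therefore completely positive, and its only cycle has length at least four. By Theorems 2.1 and 2.3 it is decomposed in linear time with one vector per edge. ∎

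## 5. Matrices with few triangles.

To obtain linear time we must compute $S$ without creating many nonzero entries. We use closure under lowest common ancestors, a standard device in parameterized algorithms (see [13]).

**LEMMA 5.1.** *Fix $w$. In the setting of section 4, let $G(X)$ have treewidth at most $w$. Then $O(n+t^3)$ operations suffice to test whether $M_{UU}$ is positive definite and, if so, to compute $S$ and solve a linear system with matrix $M_{UU}$.*

*Proof.* Compute a rooted tree decomposition of width at most $w$ in linear time [7]. For each vertex of $W$ mark a node whose bag contains it, and then mark all lowest common ancestors of marked nodes. At most $2|W|$ nodes are marked. Each component of the unmarked part of the tree is adjacent to at most two marked nodes.

Let $W'$ be the union of the marked bags, so that $|W'|\le2(w+1)|W|$. The bags meeting a given component of $G(X)-W'$ lie in one unmarked component of the tree. So each component of $G(X)-W'$ has at most $2(w+1)$ neighbors in $W'$.

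Apply symmetric Gaussian elimination to $M$. First eliminate the vertices outside $W'$, in decreasing order of the depth of the highest bag containing them. When a vertex is eliminated, its remaining neighbors outside $W'$ all lie in that bag, so new entries between them stay within a bag. The vertex thus has at most $w+2(w+1)$ neighbors and costs $O(1)$ operations. Then eliminate $W'\setminus W$ in $O(|W'|^3)$ operations.

We stop if a pivot is not positive, which happens exactly when $M_{UU}$ is not positive definite. Otherwise the remaining matrix is $S$, and the stored factors solve a linear system within the same bound. ∎

**METHOD 5.2.** *Given $X\in\mathcal S^n$, proceed as follows.*

(a) *Reject if $X$ has a negative entry. List the triangles and apply Lemma 3.2.*

(b) *For each component of $X^\circ$:*

  (i) *Let $W$ be the set of vertices of its triangles, or a single vertex if there are none. Reject unless $M_{UU}$ is positive definite, and compute $S$.*

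  (ii) *Test (4.2) for every pattern and every $\mathcal J$. Reject if no system is solvable.*

  (iii) *Take a solution with $|\Pi|+|\mathcal J|$ least, and decompose the component by Theorem 4.3.*

(c) *Convert the result into a decomposition of $X$ by Lemma 3.2.*

**THEOREM 5.3.** *Let the core of $G(X)$ have $t$ triangles, where $X\in\mathcal S^n$. Method 5.2 decides whether $X$ is completely positive and, if so, finds its cp-rank and a minimal decomposition.*

(a) *For treewidth at most a fixed $w$, it takes $O(n+2^{Ct})$ operations, where $C$ is an absolute constant.*

(b) *For arbitrary graphs, it takes $O(n^3+2^{Ct})$ operations.*

(c) *For rational $X$ and arbitrary graphs, the decision and the cp-rank have bit complexity $2^{O(t)}L^{O(1)}$.*

*Writing down the decomposition uses one real root of a polynomial of degree $2^{O(t)}$ for each component of $X^\circ$ that contains a triangle. The decision and the cp-rank use no such root.*

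*Proof.* Correctness follows from Lemma 3.2, Lemma 4.1, and Theorem 4.3.

The triangles can be listed in $O(n^3)$ operations. At bounded treewidth $O(n)$ suffice, since the vertices can be ordered so that each has at most $w$ later neighbors. The linear algebra is covered by Lemma 5.1 in case (a), and by ordinary elimination in case (b).

In a component without triangles, $S$ is a number, we may take $x=1$, and (4.2) is a sign test. There are at most $t$ other components. Each has at most $2^{18t}\cdot2^{3t+1}$ systems, by Lemma 4.2 and because $|\mathcal T|\le|W|$.

In such a system, write each entry of $b_\pi$ as a square. Express $x_i>0$ as $x_i\gamma_i^2=1$, and turn each inequality into an equation with a squared slack variable. The sum of the squares of all the equations is one polynomial, of degree at most $10$, in at most $18t+3(3t+1)$ variables. Theorem 2.5 tests it in $2^{O(t)}$ operations. A root is taken only for the system chosen in step (iii). This proves (a) and (b).

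The entries of $X^\circ$ have length polynomial in $L$ by Lemma 3.2. So do those of $S$, which are quotients of minors of $M$, and both are computed in polynomial time. Part (c) follows from the last statement of Theorem 2.5. ∎

Applying part (a) to each component of $G(X)$ gives the following.

**COROLLARY 5.4.** *There is an absolute constant $c>0$ with the following property. Fix $w$ and $k$, and suppose that each component $D$ of $G(X)$ has treewidth at most $w$ and at most $k+c\log|D|$ triangles in its core. Then complete positivity is decided, and a minimal decomposition found, in $O(n)$ operations, with roots taken as in Theorem 5.3.*

## 6. Matrices with few triangles in each block.

If minimality is not required, it is enough to bound the number of triangles block by block. The next theorem covers, for example, all cacti.

**THEOREM 6.1.** *Fix $w$ and $k$, and allow real roots of polynomials of degree bounded in terms of $k$. Let $G(X)$ have treewidth at most $w$ and at most $k$ triangles in each block. Then $O(n)$ operations suffice to test $X\in\mathcal S^n$ for complete positivity and, if it passes, to find a decomposition, not necessarily minimal.*

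*Proof.* We may assume that $X$ is nonnegative and connected. A single block is handled by Theorem 5.3. Otherwise take a block $B$ containing exactly one cut vertex $r$. Let $Y_\theta$ be the principal submatrix on $B$ with its $(r,r)$ entry replaced by $\theta$.

The set $\Theta$ of those $\theta$ for which $Y_\theta$ is completely positive is empty or of the form $[\varphi,\infty)$. By [10, Theorem 3.1], $X$ is completely positive if and only if $\Theta\neq\emptyset$ and $X-Y_\varphi$ is completely positive.

Apply section 4 to $Y_\theta$, choosing $W$ to contain $r$. Neither $M_{UU}$ nor $S-\theta e_re_r^{\mathsf T}$ depends on $\theta$. By Lemma 5.1 we test the former and compute the latter in $O(|B|)$ operations. If $M_{UU}$ is not positive definite, then $\Theta$ is empty. Otherwise, by Theorem 4.3, $\Theta$ is defined by an existential formula whose size is bounded in terms of $k$.

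Quantifier elimination [2] turns this into a formula in the signs of boundedly many polynomials in $\theta$, of bounded degree. If $\Theta$ is nonempty, its boundary point $\varphi$ is a root of one of the nonzero polynomials. Testing these roots finds $\varphi$, or shows that $\Theta$ is empty, in $O(1)$ operations.

Decompose $Y_\varphi$ by Theorem 5.3 and continue with $X-Y_\varphi$, which has one block fewer once its zero rows are dropped. The blocks are found in linear time, and their orders sum to at most $2n$. ∎

## 7. Matrices with edge-disjoint triangles.

In this section $X\in\mathcal N^n$ and every triangle of $G(X)$ is isolated. Neither the treewidth nor the number of triangles is bounded. Complete positivity is then a semidefinite feasibility problem, which by itself yields only an approximate test. We make the test exact by extending the criterion of Theorem 2.1.

Call the triangles, and the edges on no triangle, *pieces*. The pieces partition $E$, and every clique with at least two vertices lies in one of them. For a piece $Q$, let $D_Q$ be the set of $d\in\mathbb R^Q$ such that the principal submatrix of $X$ on $Q$ is positive semidefinite once its diagonal is replaced by $d$. By Theorem 2.2, $X$ is completely positive if and only if
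$$\operatorname{diag}(X)\in D:=\mathbb R^n_++\sum_QD_Q.\tag{7.1}$$

For a piece $Q=\{i,j\}$, put $h_Q(x)=2X_{ij}x_ix_j$. For a piece $Q=\{i,j,k\}$, put
$$h_Q(x)=X_{ij}X_{ik}X_{jk}\,(\eta_1^2+\eta_2^2+\eta_3^2-\delta^2),$$
where $\eta=(x_i/X_{jk},\,x_j/X_{ik},\,x_k/X_{ij})$ and
$$\delta=\max\{0,\ \eta_1-\eta_2-\eta_3,\ \eta_2-\eta_1-\eta_3,\ \eta_3-\eta_1-\eta_2\}.$$
We write $P(d_1,d_2,d_3)$ for the matrix of order three with diagonal $d$ and all other entries equal to one.

**LEMMA 7.1.** *For strictly positive $x$ we have $\min_{d\in D_Q}\sum_{i\in Q}d_ix_i^2=h_Q(x)$.*

*Proof.* For an edge this is the inequality of arithmetic and geometric means.

For a triangle, put $\kappa=X_{ij}X_{ik}X_{jk}$ and $\Lambda=\operatorname{Diag}(X_{jk},X_{ik},X_{ij})^{-1}$. The matrices with the required off-diagonal entries are those of the form $\kappa\Lambda P(d)\Lambda$. So we must show that the minimum of $\sum_a d_a\eta_a^2$ over positive semidefinite $P(d)$ is $\sum_a\eta_a^2-\delta^2$.

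There are three vectors in the plane, of lengths $\eta_1,\eta_2,\eta_3$, whose sum has length $\delta$. The inner product of their Gram matrix with $P(d)$ is $\sum_a d_a\eta_a^2+\delta^2-\sum_a\eta_a^2$. This is nonnegative, which gives the lower bound.

If $\delta=0$, the bound is attained at $d=(1,1,1)$. If, say, $\delta=\eta_1-\eta_2-\eta_3>0$, take
$$d=(1-\delta/\eta_1,\ 1+\delta/\eta_2,\ 1+\delta/\eta_3).$$
Then $P(d)$ annihilates $(\eta_1,-\eta_2,-\eta_3)^{\mathsf T}$, and its trailing $2\times2$ submatrix is positive definite. So $P(d)$ is positive semidefinite, and it attains the bound. ∎

**THEOREM 7.2.** *Let $X\in\mathcal N^n$, and suppose that no two triangles of $G(X)$ share an edge. Then $X$ is completely positive if and only if*
$$\Phi(x):=\sum_iX_{ii}x_i^2-\sum_Qh_Q(x)\ge0\qquad\text{for all }x\in\mathbb R^n_+ .$$
*For rational $X$ this can be decided exactly, with bit complexity polynomial in $L$.*

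*Proof.* Necessity follows from (7.1), Lemma 7.1, and continuity.

For sufficiency, note that $D$ is closed and convex, being a sum of closed convex subsets of $\mathbb R^n_+$. If (7.1) fails, some $p$ satisfies $p^{\mathsf T}\operatorname{diag}(X)<\inf_{d\in D}p^{\mathsf T}d$. As $D+\mathbb R^n_+=D$, we have $p\ge0$. Increasing $p$ slightly does not decrease the infimum, so we may take $p$ strictly positive. Then $x_i=\sqrt{p_i}$ gives $\Phi(x)<0$.

Now let $X$ be rational. Let $\lambda^*$ be the least $\lambda\ge0$ for which $X+\lambda I$ is completely positive, and let $\mu$ be the minimum of $\Phi$ on the standard simplex. Adding $\lambda I$ to $X$ adds $\lambda\|x\|^2\le\lambda$ to $\Phi$ on the simplex. Hence $\lambda^*=0$ if $\mu\ge0$, and $\lambda^*\ge-\mu$ otherwise.

Choosing, for each triangle, which term attains the maximum defining $\delta$ covers the simplex by polytopes. On each of them $\Phi$ is a quadratic form, and both the polytope and the form have rational descriptions of length polynomial in $L$. A rational quadratic function attains its minimum over a nonempty rational polytope at a rational point of polynomial length [21]. So there is a fixed polynomial $q$ such that
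$$\lambda^*=0\qquad\text{or}\qquad\lambda^*\ge2^{-q(L)}.$$

Let $a$ be the largest entry of $X$, and put $R=n(2a+3)+1$. By (7.1), $\lambda^*$ is the minimum of $\lambda$ subject to
$$d^Q\in D_Q\ \text{ for all }Q,\qquad \sum_Qd^Q\le\operatorname{diag}(X+\lambda I),\qquad0\le\lambda\le2R .$$
This convex set has a polynomial-time membership test, and all its coordinates lie in $[0,a+2R]$. By diagonal dominance, it contains the unit ball about the point with $\lambda=R$ and all other coordinates $2a+2$. The ellipsoid method [14] therefore finds $\lambda^*$ to within $2^{-q(L)-2}$ in polynomial time. This decides whether $\lambda^*=0$. ∎

## 8. Hardness of minimal decompositions.

Cacti satisfy the hypotheses of both Theorem 6.1 and Theorem 7.2. We now show that their cp-rank is nevertheless hard to compute.

We reduce from SUBSET SUM, which asks whether some subfamily of the positive integers $s_1,\dots,s_m$ sums to a given positive integer $\tau$. This problem is $\mathcal{NP}$-complete. Under the exponential time hypothesis it has no algorithm of bit complexity $2^{o(m)}L^{O(1)}$ [15]. After doubling the data we may assume that every $s_i$ is even.

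Fix $\ell\ge4$. We build an integer matrix $X$, starting from a vertex $v_0$ with diagonal entry $\sum_is_i+2\tau$. For each $i$, with $s=s_i$, we add the following *branch*. All its vertices other than $v_0$ are new.

- For $k=1,2$ there are triangles $T_k=(v_{k-1},u_k,v_k)$ and $R_k=(p_k,u_k,q_k)$. Each of their edges has entry $s$.
- The diagonal entry is $3s/2$ at $u_1$ and at $u_2$, and it is $4s$ at $v_1$.
- Each of $v_2,p_1,q_1,p_2,q_2$ has diagonal entry $3s+2$ and lies on its own cycle of length $\ell$. The edges of this cycle have entry $1$. Its other vertices are new and have diagonal entry $2$.

The graph $G(X)$ is a cactus whose blocks are $4m$ triangles and $5m$ cycles of length $\ell$.

A *splitting* of $X$ writes it as a sum of completely positive *parts*, one supported on each block. The off-diagonal entries of the parts are forced. Every clique lies in a block, so $\operatorname{cp-rank}(X)$ is the least total cp-rank of a splitting.

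By Theorem 2.1, a matrix with the forced entries on one of the $\ell$-cycles is completely positive exactly when its diagonal entry at the attachment vertex is at least $2$. Indeed, at the value $2$, negating its off-diagonal entries gives the Laplacian of the cycle. Its cp-rank is then $\ell$. By Theorem 2.2, the cp-rank of a part on a triangle is its rank.

**LEMMA 8.1.** *In any splitting, the ranks of the four triangle parts of a branch sum to at least $6$. If the sum is $6$, the branch contributes $s$ or $3s$ to the diagonal entry at $v_0$. Both contributions can be realized with sum $6$ by completely positive parts that match all other entries of the branch.*

*Proof.* Divide the four parts by $s$, so that each has the form $P(\cdot,\cdot,\cdot)$, with indices in the order listed above. The only such matrix of rank one is $P_1=P(1,1,1)$. Taking the Schur complement of the middle entry shows that $P(a,\frac12,c)$ is positive semidefinite of rank two exactly when
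$$a,c>2\qquad\text{and}\qquad(a-2)(c-2)=1.\tag{8.1}$$
In particular this holds for $P_2=P(3,\frac12,3)$.

The middle entries on $T_k$ and $R_k$ sum to $3/2$, so these two parts cannot both have rank one. Their ranks therefore sum to at least $3$, which gives the bound $6$.

Suppose that equality holds, and let $a_k,c_k$ be the first and last diagonal entries on $T_k$. If the part on $T_k$ has rank one, then $a_k=c_k=1$. Otherwise the part on $R_k$ has rank one, and $(a_k,c_k)$ satisfies (8.1). The vertex $v_1$ gives $c_1+a_2=4$, and the cycle at $v_2$ gives $c_2\le3$. There are two cases.

- If $a_2=1$, then $c_1=3$, and so $a_1=3$.
- Otherwise $2<c_2\le3$, so $a_2\ge3$ and $c_1\le1$. This forces $a_1=c_1=1$.

Conversely, take $s$ times $(P_2,P_1,P_1,P_2)$ or $s$ times $(P_1,P_2,P_2,P_1)$ on $(T_1,R_1,T_2,R_2)$. Both choices match the entries at $u_1,u_2,v_1$ and leave at least $2$ for every cycle. They contribute $3s$ and $s$ at $v_0$, respectively. ∎

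**THEOREM 8.2.** *Fix $\ell\ge4$. Computing the cp-rank is $\mathcal{NP}$-hard for completely positive integer matrices, written in binary, whose graph is a cactus with only triangles and $\ell$-cycles as blocks. Under the exponential time hypothesis, this problem has no algorithm of bit complexity $2^{o(t)}L^{O(1)}$, where $t$ is the number of triangles.*

*Proof.* Put $r=(6+5\ell)m$. Let branch $i$ contribute $s_i$ at $v_0$ for every $i$, and add the vector $\sqrt{2\tau}\,e_{v_0}$. This shows that $X$ is completely positive, with cp-rank at most $r+1$.

By Lemma 8.1 the cp-rank is at least $r$. It equals $r$ if and only if
$$\sum_is_i+2\tau=\sum_i\alpha_is_i\qquad\text{for some }\alpha\in\{1,3\}^m ,$$
that is, if and only if the SUBSET SUM instance is solvable. The construction takes polynomial time, and $t=4m$. ∎

For $\ell=4$ these graphs have no odd cycle of length five or more. So the cp-rank is hard even on graphs where complete positivity amounts to nonnegativity and positive semidefiniteness [16].

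Together, Theorems 5.3 and 8.2 give a dichotomy.

**COROLLARY 8.3.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs and under gluing two graphs at one vertex. For rational matrices with graph in $\mathcal G$, computing the cp-rank is $\mathcal{NP}$-hard if $\mathcal G$ contains both a triangle and a longer cycle. Otherwise it has polynomial bit complexity.*

*Proof.* In the first case $\mathcal G$ contains the cacti of Theorem 8.2 for some $\ell$.

If $\mathcal G$ contains no triangle, then $t=0$ in Theorem 5.3(c). If it contains no longer cycle, then every block of each of its graphs has at most three vertices. Every nonempty graph of this kind has a removable vertex, so the core is empty, and again $t=0$. ∎

Our results do not give an efficient exact test when a block contains many triangles and these share edges. In particular, they do not settle the case of pentadiagonal matrices.
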